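\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SNR}{\mathrm{SNR}}

\title{Exact accuracy limits for one-pass inference with subquadratic memory in generalized linear models with Gaussian stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum expected log-likelihood estimator (MELE) fits a generalized linear model with $p$ parameters from a single running sum over the $N$ samples. Ramirez and Paninski (2013) computed its risk in the linear-Gaussian model and showed that, in high dimensions, it beats maximum likelihood when $p/N>\SNR/(\SNR+1)$. We find the best asymptotic accuracy, measured up to rescaling, of any estimator that reads the data once and keeps $o(p^2)$ bits. We assume independent Gaussian stimuli and a known response model and signal strength. First, for canonical models with a mild moment condition and any $N$ of order at least $p$, no estimator built from summed statistics improves on the MELE statistic of suitably transformed responses. In the linear model no transformation is needed. Second, for $N$ proportional to $p$, we determine the optimum over all one-pass algorithms. It is strictly better, it is approached in $O(Np)$ time by recentering the expected log-likelihood, and it coincides with the on-line learning curve of statistical physics. In the linear model the threshold drops to $\SNR/(\SNR+e-1)$, and no such algorithm can lower it further. The estimators are variants of known ones; the new results are the matching impossibility bounds.
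\end{abstract}

\section{Introduction}

Large neural recordings call for estimators that are cheap to compute, and closed-loop experiments call for estimators that can be updated as the data arrive. The expected log-likelihood (EL) of Park and Pillow (2011) and Ramirez and Paninski (2013) meets both needs. It replaces the nonlinear term in the log-likelihood of a generalized linear model (GLM) by its average over the stimulus distribution. The stimuli $x_i\in\R^p$ and responses $r_i$ then enter through the single vector $\sum_i r_ix_i$, which takes one pass and $p$ numbers to compute.

The main theoretical result of Ramirez and Paninski prices this shortcut in linear regression with standard Gaussian stimuli and noise. Write $s=\|\theta\|^2$ for the signal-to-noise ratio (SNR). The maximum EL estimator (MELE) and the maximum likelihood estimator (MLE) are unbiased, with mean-squared errors (MSE)
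\begin{equation}\label{source}
\E\|\hat\theta_{\rm MELE}-\theta\|^2=\frac{p+(p+1)s}{N},\qquad
\E\|\hat\theta_{\rm MLE}-\theta\|^2=\frac{p}{N-p-1}\quad(N>p+1);
\end{equation}
see also Dicker (2011). If $p/N\to\rho<1$, the MELE wins exactly when $\rho>s/(s+1)$. When data are plentiful it loses a factor $1+s$.

Equation (\ref{source}) describes one fast estimator. It does not say whether the factor $1+s$ and the threshold $s/(s+1)$ can be improved with comparable resources. More detailed summaries of the likelihood are available, but they store at least of order $p^2$ numbers (Huggins et al., 2017; Zoltowski and Pillow, 2018). Lower bounds for regression with less memory identify orders of magnitude (Sharan et al., 2019; OpenAI, 2026), and so cannot resolve constant factors such as these.

Here we answer the question with exact constants, for canonical GLMs as well as for linear regression. The key idea is that $o(p^2)$ bits can record where the posterior distribution is centered, but almost nothing about its shape. We make this precise by showing that the contents of such a memory are worth no more than the projection of $\theta$ on a subspace of dimension $o(p)$, and that we can compute how fast this projection grows.

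\section{Results}

\subsection{The model and a measure of accuracy}

Let $x_1,\dots,x_N$ be independent $\mathcal N(0,I_p)$ vectors. A known stimulus covariance can be reduced to this case by whitening. Write $\theta=\sqrt s\,u$, where $\|u\|=1$ and $s>0$ is fixed. Given the stimuli, the responses are independent, and the law of $r_i$ depends only on $z_i=x_i^Tu$, in a known way that does not change with $p$. We call this a \emph{single-index model}. It is a \emph{canonical GLM} if $r_i$ has density
\[
\exp\big(r\eta-G(\eta)\big),\qquad \eta=\theta_0+\sqrt s\,z_i,
\]
with respect to some base measure. For canonical GLMs we always assume that $G$ is finite on $\R$, that $G''>0$, and that $\E[r^4\mid\eta]\le ce^{c|\eta|}$ for some $c$. Linear, Poisson and logistic regression qualify. We treat $G$, $\theta_0$ and $s$ as known.

The MELE is not improved in direction by a ridge penalty, which only rescales it. We therefore use a measure of accuracy that ignores scale. Take $u$ uniform on the unit sphere, and define the \emph{precision} $\lambda=\lambda(\hat\theta)$ by
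\begin{equation}\label{prec}
\inf_{c\in\R}\E\|c\hat\theta-\theta\|^2=\frac{s}{1+\lambda}.
\end{equation}
If $\hat\theta$ has finite second moment and $t=\E[u^T\hat\theta]$, expanding the square gives
\begin{equation}\label{prec2}
\lambda=\frac{t^2}{\E\|\hat\theta-tu\|^2}.
\end{equation}
Every estimator has average MSE at least $s/(1+\lambda)$, and an unbiased estimator has average MSE exactly $s/\lambda$. An upper bound on $\lambda$ thus bounds from below the worst-case MSE of both penalized and unbiased estimators. The estimators that we construct have, before rounding, the same risk at every $u$.

The response model enters through one scalar function. For $\tau\in[0,1]$, let $\omega\sim\mathcal N(0,1-\tau)$ and $\zeta\sim\mathcal N(0,1)$ be independent, and let $r$ be the response to $z=\omega+\sqrt\tau\,\zeta$. Put
\begin{equation}\label{J}
\varphi_\tau(\omega,r)=\E[\zeta\mid\omega,r],\qquad J(\tau)=\E[\varphi_\tau(\omega,r)^2]\in[0,1].
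\end{equation}
Here $\omega$ is the part of the input that we can already predict, and $J(\tau)$ is the fraction of the remaining variance that the response explains. At $\tau=1$ we have $\omega=0$ and $\varphi_1(r)=\E[z\mid r]$. Every canonical GLM has $J(1)>0$, since $\E[zr]=\sqrt s\,\E[G''(\eta)]>0$. In the linear model with unit noise variance,
\begin{equation}\label{Jlin}
\varphi_\tau(\omega,r)=\frac{\sqrt{s\tau}}{1+s\tau}\,(r-\sqrt s\,\omega),\qquad J(\tau)=\frac{s\tau}{1+s\tau}.
\end{equation}

\subsection{Two classes of fast estimators}

A \emph{one-pass estimator with $B$ bits} keeps a state in a set with at most $2^B$ elements, updates it by $M_i=f_i(M_{i-1},x_i,r_i)$, and returns a function of $M_N$. The functions involved are arbitrary measurable maps. They may use unlimited computation and a shared random seed.

A \emph{summed estimator with $B$ bits} is the special case
\[
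M_N=\phi_1(x_1,r_1)\oplus\dots\oplus\phi_N(x_N,r_N),
\]
where $\oplus$ is an associative operation on the state set. For example, one may accumulate $m$ arbitrary nonlinear features of the samples in $b$-bit fixed-point registers, so that $B=mb$. This class contains every method that approximates the likelihood through such sums and then maximizes or integrates it, with any penalty or prior. The EL uses about $p$ features, while least squares uses about $p^2/2$.

\subsection{The EL statistic is optimal among summed statistics}

\begin{theorem}\label{thm1}
Consider a canonical GLM, and let $p\to\infty$ with $\liminf N/p>0$.

(a) Every sequence of summed estimators with $B=o(p^2)$ bits has
\[
\lambda\le(1+o(1))\,J(1)\,\frac Np .
\]

(b) The estimator
\begin{equation}\label{mele}
\hat\theta=\frac{\sqrt s}{NJ(1)}\sum_{i=1}^N\varphi_1(r_i)\,x_i
\end{equation}
is unbiased and has $\lambda=(1+o(1))J(1)N/p$. A rounded version with $O(p\log N)$ bits has the same asymptotic precision.
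\end{theorem}

In the linear model, (\ref{mele}) is exactly the MELE, $N^{-1}\sum_i r_ix_i$. The first formula in (\ref{source}) is therefore asymptotically the smallest MSE of any unbiased estimator in the class. The theorem places no upper limit on $N$, so the factor $1+s$ persists however much data we collect. For binary responses $\varphi_1(r)$ is proportional to $r-\E r$, and it is enough to center the responses before forming the EL statistic. For Poisson responses each spike count is first passed through the lookup table $\varphi_1$.

\subsection{Recentering the EL gives the best one-pass accuracy}

A one-pass estimator can use the early samples to decide what to accumulate from the later ones. Split the data into $K$ blocks of about $\eps p$ samples each. Keep a direction $\hat u$ and a number $\tau$, starting from $\hat u=0$ and $\tau=1$. On each block, form the EL statistic for the part of the stimulus orthogonal to $\hat u$, and then update:
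\begin{equation}\label{staged}
\begin{gathered}
g=\frac1p\sum_{i\in\rm block}\varphi_\tau\big(\sqrt{1-\tau}\,x_i^T\hat u,\;r_i\big)\,(x_i-\hat u\hat u^Tx_i),\\
w=\sqrt{1-\tau}\,\hat u+\frac{\sqrt\tau\,g}{1+\eps J(\tau)},\qquad
\hat u\leftarrow\frac{w}{\|w\|},\qquad \tau\leftarrow\frac{\tau}{1+\eps J(\tau)} .
\end{gathered}
\end{equation}
With $K=1$ this returns the direction of (\ref{mele}). For large $K$ it is as accurate as any one-pass method with subquadratic memory.

\begin{theorem}\label{thm2}
Consider any single-index model with $J(1)>0$, and let $p\to\infty$ with $p/N\to\rho\in(0,\infty)$. Define $\tau_*\in(0,1)$ and $\lambda_*$ by
\begin{equation}\label{curve}
\int_{\tau_*}^1\frac{d\tau}{\tau J(\tau)}=\frac1\rho,\qquad \lambda_*=\frac1{\tau_*}-1 .
\end{equation}

(a) Every sequence of one-pass estimators with $B=o(p^2)$ bits has $\limsup\lambda\le\lambda_*$.

(b) For each $\delta>0$, the procedure (\ref{staged}), with $K$ large and $\varphi_\tau$ suitably truncated, has $\liminf\lambda\ge\lambda_*-\delta$. It uses $O(p\log p)$ bits, $O(Np)$ arithmetic operations, and $N$ evaluations of functions of two scalars.

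(c) We have $\lambda_*>J(1)/\rho$.
\end{theorem}

Theorem \ref{thm2} requires no smoothness and no noise. For exact measurements $r=z$ we have $J(\tau)=1$ for $\tau>0$, so $\tau_*=e^{-1/\rho}$. With $o(p^2)$ bits, estimating $u$ to a fixed MSE $\tau$ then takes $(1+o(1))\,p\log(1/\tau)$ samples, although $p$ samples determine $u$ exactly.

\subsection{Analytic comparison with maximum likelihood in the linear model}

In the linear model we can recenter after every sample and compute the risk exactly. Set $m_0=0$ and $\Delta_0=s$, and for $i=1,\dots,N$ let
\begin{equation}\label{lms}
\gamma_i=\frac{\Delta_{i-1}}{p+(p+2)\Delta_{i-1}},\qquad
m_i=m_{i-1}+\gamma_i(r_i-x_i^Tm_{i-1})x_i,\qquad
\Delta_i=(1-\gamma_i)\Delta_{i-1}.
\end{equation}
This is the least-mean-squares rule of Widrow and Hoff (1960) with optimized step sizes. Put $\hat\theta_{\rm seq}=m_N/(1-\Delta_N/s)$.

\begin{corollary}\label{cor}
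In the linear model with unit noise variance, $\hat\theta_{\rm seq}$ is unbiased and
\begin{equation}\label{seqmse}
\E\|\hat\theta_{\rm seq}-\theta\|^2=\Big(\sum_{i=0}^{N-1}\frac1{p+(p+1)\Delta_i}\Big)^{-1}.
\end{equation}
This is strictly below the MSE of the MELE for all $p\ge1$ and $N\ge2$. If $p\to\infty$ and $p/N\to\rho\in(0,1)$, its precision tends to $\lambda_*$, and its limiting MSE is below that of the MLE if and only if
\begin{equation}\label{thresh}
\rho>\frac{s}{s+e-1}.
\end{equation}
If $\rho<s/(s+e-1)$, every sequence of one-pass estimators with $o(p^2)$ bits has $\limsup\lambda$ strictly below the limiting precision of the MLE. For summed estimators the same holds whenever $\rho<s/(s+1)$.
\end{corollary}

These results fit into one formula. To reach precision $\lambda$, each method needs asymptotically $\lambda/s+h(\lambda)$ samples per parameter, with the following overheads $h$.
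\begin{center}
\begin{tabular}{lll}
\hline
Method & Numbers stored & $h(\lambda)$\\
\hline
MELE (optimal among summed estimators with $o(p^2)$ bits) & $O(p)$ & $\lambda$\\
$\hat\theta_{\rm seq}$ (optimal among one-pass estimators with $o(p^2)$ bits) & $O(p)$ & $\log(1+\lambda)$\\
MLE & $O(p^2)$ & $1$\\
\hline
\end{tabular}
\end{center}
The threshold of Ramirez and Paninski is the crossing at $\lambda=1$, and (\ref{thresh}) is the crossing at $\lambda=e-1$. At $s=1$ the threshold moves from $1/2$ to $1/e$. At $s=1$ and $\rho=0.01$, the three limiting MSEs are $0.0200$, $0.0105$ and $0.0101$. The last row also shows that the scale $p^2$ in both theorems is correct up to a logarithmic factor for numerical precision.

\section{Conclusion}

For Gaussian stimuli and $o(p^2)$ bits of memory, the risk of the MELE found by Ramirez and Paninski is a limit on all summed statistics in the linear model, and it has a counterpart in canonical GLMs. Recentering improves on it at the same order of cost, by an amount that no other one-pass method can exceed when $N$ is proportional to $p$.

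The constructive halves of our theorems draw on earlier work. Linear estimators with transformed responses, as in (\ref{mele}), are analyzed by Mondelli et al.\ (2020). Learning curves of the form (\ref{curve}) were obtained by Kinouchi and Caticha (1992) and Opper (1996), by optimizing over rules that move a single weight vector along the current stimulus. Celentano et al.\ (2020) prove exact lower bounds for another restricted class, the general first-order methods. To our knowledge, the exact bounds over arbitrary features and arbitrary update rules in Theorems \ref{thm1}(a) and \ref{thm2}(a) are new.

The closest results for arbitrary algorithms concern linear measurements with little or no noise. For accuracy $\epsilon$ and subquadratic memory, Sharan et al.\ (2019) proved that $\Omega(p\log\log(1/\epsilon))$ samples are needed, and OpenAI (2026) proved $\Omega(p\log(1/\epsilon))$ in the noiseless case. Theorem \ref{thm2} gives the exact constant and covers noisy and nonlinear responses. It is stated for fixed accuracy, whereas those bounds allow $\epsilon$ to shrink with $p$. Posterior replicas, which we use below, are also a tool of OpenAI (2026). Choosing how many to reveal by the chain rule follows the pinning argument of Montanari (2008). Bounding the Fisher information of a message and then applying the van Trees inequality is the strategy of Barnes et al.\ (2020).

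Our proofs use rotational symmetry and independent stimuli, so they do not cover binary noise or time-lagged designs. They also do not cover methods that revisit the data, such as the conjugate gradient refinement of Ramirez and Paninski. The exact trade-off when $B$ is proportional to $p^2$ remains open.

\section{Appendix: methods}

\subsection{Preliminaries}

We write $\Pi_F$ for the orthogonal projection on a subspace $F$, and $\sigma_F$ for the uniform law on its unit sphere. Relative entropy $\KL$ and mutual information $I$ use natural logarithms, so a $B$-bit message has entropy at most $B$. In the impossibility bounds we may fix the random seed, since they amount to lower bounds on the average risk in (\ref{prec}).

Call a vector $\xi$ \emph{$b$-subgaussian} if $\E e^{y^T\xi}\le e^{b\|y\|^2/2}$ for all $y$. A uniform unit vector in dimension $m$ is $(1/m)$-subgaussian. By Hoeffding's lemma, a centered vector with independent coordinates, each confined to an interval of length $2A$, is $A^2$-subgaussian. We use three standard facts.

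\emph{(F1)} Let $L$ be a random subspace of dimension at most $j$, and suppose that under a law $Q$ the vector $\xi$ is $b$-subgaussian given $L$. Then for every law $P$,
\[
\E_P\|\Pi_L\xi\|^2\le4b\,\big(\KL(P\|Q)+j\big).
\]
Indeed, with $y$ an independent standard Gaussian vector,
$\E_Qe^{\|\Pi_L\xi\|^2/4b}=\E_Qe^{y^T\Pi_L\xi/\sqrt{2b}}\le\E e^{\|\Pi_Ly\|^2/4}\le2^{j/2}$. Now apply the entropy inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$.

\emph{(F2)} If $v$ is a unit vector in $F$ with law $P$, then $\|\E v\|^2\le2\KL(P\|\sigma_F)/\dim F$. This is the entropy inequality with $f(v)=(\dim F)\,v^T\E v$.

\emph{(F3)} For $n\le m$, the singular values of an $n\times m$ standard Gaussian matrix all lie within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

We also need two properties of $J$. Observing $\omega$ is equivalent to observing $z$ in independent Gaussian noise at signal-to-noise ratio $\beta=(1-\tau)/\tau$. The minimum MSE of $z$ given $(\omega,r)$ is $\tau(1-J(\tau))$. For an input with finite moments, the minimum MSE in Gaussian noise is continuous in $\beta\ge0$ (Guo et al., 2011). Applying this given $r$, with dominated convergence, shows that $J$ is continuous on $(0,1]$. Next, $z-\E[z\mid r]$ has variance $V=1-J(1)$, and estimating it linearly from the Gaussian observation gives $\tau(1-J(\tau))\le V/(1+\beta V)$. Rearranging,
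\begin{equation}\label{Jlow}
J(\tau)\ge\frac{\tau J(1)}{1-(1-\tau)J(1)}>\tau J(1)\qquad(0<\tau<1).
\end{equation}
Hence
\[
\Phi(\tau)=\int_\tau^1\frac{dx}{xJ(x)}
\]
is finite, continuous and strictly decreasing on $(0,1]$. It diverges at $0$ because $J\le1$, so $\tau_*$ is well defined. By (\ref{Jlow}), $1/\rho=\Phi(\tau_*)<\lambda_*/J(1)$. This proves Theorem \ref{thm2}(c).

\subsection{Computing the risk of the estimators}

\paragraph{Proof of Theorem \ref{thm1}(b).}
The part of $x$ orthogonal to $u$ is independent of $(z,r)$, and $\E[z\varphi_1(r)]=\E[\varphi_1(r)^2]=J(1)$. So (\ref{mele}) is unbiased, with MSE
\[
s\,\frac{(p-1)J(1)+\mathrm{Var}(z\varphi_1(r))}{NJ(1)^2}=(1+O(1/p))\,\frac{sp}{NJ(1)} .
\]
Clip each entry of $\varphi_1(r_i)x_i$ to $[-N^2,N^2]$ and round it to a multiple of $N^{-2}$. The entries have bounded fourth moments, so the estimator changes by $O(\sqrt p/N^2)$ in $L^2$, which is negligible. The sum can now be kept as $p$ integers modulo $2N^5+1$. \qed

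\paragraph{Proof of Theorem \ref{thm2}(b).}
Let $\eps=1/(\rho K)$. At each stage, truncate $\varphi_\tau$ and rescale it to a bounded function $\varphi$ such that
\[
J':=\E[\varphi\zeta]=\E[\varphi^2]\in[(1-\eps)J(\tau),\,J(\tau)].
\]
Use $\varphi$ and $J'$ in (\ref{staged}). We show by induction that $\hat u^Tu\to\sqrt{1-\tau}$ in probability after each stage.

Condition on the past, and let $v$ be the direction of $u-\hat u\hat u^Tu$. Then
\[
g=\frac1p\sum_i\varphi_i\,(x_i^Tv)\,v+\frac1p\Big(\sum_i\varphi_i^2\Big)^{1/2}\xi,
\]
where $\xi$ is standard Gaussian on the orthogonal complement of $\hat u$ and $v$. By the induction hypothesis, the law of $(\sqrt{1-\tau}\,x_i^T\hat u,z_i,r_i)$ converges in total variation to that of $(\omega,z,r)$ in (\ref{J}). Also, $x_i^Tv$ is a linear combination of the first two variables, with convergent coefficients. Since $\varphi$ is bounded, Chebyshev's inequality gives $g^Tv\to\eps J'$ and $\|g\|^2\to\eps J'(1+\eps J')$. It follows that $w^Tu$ and $\|w\|^2$ both tend to $1-\tau/(1+\eps J')$, which completes the induction.

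Errors that are $o(1)$ in probability do not affect this argument, so $O(\log p)$ bits per coordinate suffice. By (\ref{prec2}) the final precision tends to $1/\tau_K-1$, where $\tau_k$ is the value after $k$ stages. All the $\tau_k$ lie in $[e^{-1/\rho},1]$, where $J$ is positive and uniformly continuous. Thus $\Phi(\tau_k)-\Phi(\tau_{k-1})=\eps(1+o(1))$ uniformly in $k$ as $K\to\infty$, and $\tau_K\to\tau_*$. \qed

\paragraph{Proof of Corollary \ref{cor}.}
Since $\E[xx^Txx^T]=(p+2)I$,
\[
\E\|m_i-\theta\|^2=\big(1-2\gamma_i+(p+2)\gamma_i^2\big)\,\E\|m_{i-1}-\theta\|^2+p\gamma_i^2 .
\]
By induction, $\E\|m_i-\theta\|^2=\Delta_i$ and $\E m_i=(1-\Delta_i/s)\theta$. So $\hat\theta_{\rm seq}$ is unbiased, with MSE $(1/\Delta_N-1/s)^{-1}$ and precision $\lambda=s/\Delta_N-1$. From (\ref{lms}),
\[
\frac1{\Delta_i}-\frac1{\Delta_{i-1}}=\frac1{p+(p+1)\Delta_{i-1}} .
\]
Summing gives (\ref{seqmse}). The comparison with (\ref{source}) follows from $\Delta_i<s$ for $i\ge1$.

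The same identity can be written as $p(1/\Delta_i-1/\Delta_{i-1})+(p+1)(\Delta_{i-1}/\Delta_i-1)=1$, and $\Delta_{i-1}/\Delta_i-1=\log(\Delta_{i-1}/\Delta_i)+O(p^{-2})$. Summing and dividing by $p$,
\[
\lambda/s+\log(1+\lambda)\to1/\rho .
\]
By (\ref{Jlin}) this is equation (\ref{curve}), so $\lambda\to\lambda_*$. The MLE has limiting precision $s(1/\rho-1)$. This is less than $\lambda_*$ exactly when $\log(1+\lambda_*)<1$, that is, when $1/\rho<(e-1)/s+1$. It is greater than $\lambda_*$ when this inequality is reversed, and greater than $J(1)/\rho$ exactly when $\rho<s/(s+1)$. The last two claims now follow from Theorems \ref{thm2}(a) and \ref{thm1}(a), proved below. \qed

\subsection{Replacing the memory by a subspace}

We give the algorithm extra information with a simple geometric form. A \emph{hint} is a pair $(S,v)$, jointly distributed with $u$, with the following properties. The variable $S$ determines a subspace $E$ of nonrandom dimension $d$ and a vector $a\in E$. The unit vector $v$ lies in $E^\perp$, and
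\[
u=a+\sqrt\tau\,v,\qquad\tau=1-\|a\|^2 .
\]
We think of $S$ as revealed and of $v$ as hidden. The \emph{defect} of the hint is
\[
\kappa=\E\,\KL\big(\mathrm{law}(v\mid S)\,\|\,\sigma_{E^\perp}\big).
\]
The \emph{trivial hint} has $S$ constant, $E=\{0\}$, $v=u$ and $\kappa=0$. By (F2), every function $\hat u$ of $S$ satisfies
\begin{equation}\label{final}
\E\|\hat u-u\|^2\ge\E\big[\tau\,(1-\|\E[v\mid S]\|^2)\big]\ge\E\tau-\frac{2\kappa}{p-d}.
\end{equation}
A block $D=(X,r)$ of $n$ samples, with the stimuli as rows of $X$, is \emph{fresh} if its law given $(S,v)$ is that of the model with parameter $u$.

\begin{lemma}\label{lem1}
Let $(S,v)$ be a hint with finite defect $\kappa$, let $D$ be fresh, and let $M$ be a $B$-bit function of $(S,D)$. For any $1\le j\le p-d$ one can construct, from $(S,v,D)$ and independent randomness, a hint $(S',v')$ such that:

(i) $S'$ determines $S$ and $M$;

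(ii) $E'=E\oplus F$, where $F\subset E^\perp$ has dimension less than $j$ and is conditionally independent of $v$ given $(S,D)$;

(iii) $\tau'=\tau(1-\|\Pi_Fv\|^2)$ and $\kappa'\le\kappa+B/j$.
\end{lemma}

\begin{proof}
Given $(S,D)$, draw independent replicas $v^1,\dots,v^j$ from the conditional law of $v$. Let $Q$ be the law of the same experiment when $v$ is instead uniform on the sphere of $E^\perp$ given $S$. The two experiments generate $D$ from $(S,v)$ in the same way. By the chain rule $\kappa=\kappa_1+\kappa_2$, where $\kappa_1$ and $\kappa_2$ are the mean relative entropies, with respect to $Q$, of $D$ given $S$ and of $v$ given $(S,D)$. The relative entropy of $(S,D,v^1,\dots,v^j)$ is therefore $\kappa_1+j\kappa_2\le j\kappa$.

Apply Gram--Schmidt to write $v^l=\sum_{i\le l}\Lambda_{il}w^i$, with $W=(w^1,\dots,w^j)$ orthonormal in $E^\perp$ and $\Lambda_{ll}\ge0$. If $\Lambda_{ll}=0$, choose $w^l$ uniformly among the admissible directions. Under $Q$, rotating $v$ and all the stimuli by the same orthogonal map of $E^\perp$ preserves the model. So under $Q$ and given $S$, the frame $W$ is uniform and independent of $\Lambda$. By data processing and the chain rule, the true law of $W$ given $(S,\Lambda)$ has mean relative entropy at most $j\kappa$ from the uniform law. Conditioning also on $M$ adds $I(W;M\mid S,\Lambda)\le B$. Expanding over the columns of $W$,
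\[
\sum_{l=1}^j\E\,\KL\Big(\mathrm{law}(w^l\mid S,M,\Lambda,w^1,\dots,w^{l-1})\,\Big\|\,\sigma_{(E\oplus F_l)^\perp}\Big)\le j\kappa+B,
\]
where $F_l=\mathrm{span}(w^1,\dots,w^{l-1})$. Fix an $l$ whose term is at most $\kappa+B/j$.

Since $(S,D,v^l)$ has the law of $(S,D,v)$, we may carry out the construction with $v^l=v$. Set
\[
S'=(S,M,\Lambda,w^1,\dots,w^{l-1}),\qquad F=F_l,\qquad a'=a+\sqrt\tau\sum_{i<l}\Lambda_{il}w^i,\qquad v'=w^l .
\]
Then $u=a'+\sqrt\tau\,\Lambda_{ll}v'$, and (i) and (iii) hold. The subspace $F$ depends only on $S$, the replicas $v^1,\dots,v^{l-1}$ and independent randomness, which gives (ii).
\end{proof}

\subsection{Bounding what one short block reveals}

Given a hint and a fresh block, put $\omega=Xa$ and $\zeta=Xv$. Given $S$, the triples $(\omega_i,\zeta_i,r_i)$ are independent and have the law used in (\ref{J}). The next lemma says that a small subspace can capture little of $\zeta$ beyond its coordinatewise conditional mean.

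\begin{lemma}\label{lem2}
Let $p\to\infty$ with $n/p\to\eps\in(0,1/4]$, and consider hints with $d,\kappa=o(p)$ and fresh blocks $D$. Let $L\subset\R^n$ and $F\subset E^\perp$ be subspaces of dimension at most $j=o(p)$, each conditionally independent of $v$ given $(S,D)$.

(a) Let $h_i=h(\omega_i,\zeta_i,r_i)$ with $\E h_i^4\le c_0$, and let $\bar h_i=\E[h_i\mid S,\omega_i,r_i]$. For large $p$,
\[
\E\|\Pi_L(h-\bar h)\|^2\le(16+2c_0)\sqrt\eps\,n .
\]

(b) The quantity $q=\|\Pi_Fv\|^2$ satisfies $q\le\eps+o_P(1)$ and, for an absolute constant $c$,
\[
\limsup\E\big(q-\eps J(\tau)\big)_+\le c\,\eps^{5/4}.
\]
\end{lemma}

\begin{proof}
Let $m=p-d$, and let $Y$ be the $n\times m$ restriction of $X$ to $E^\perp$, so that $\zeta=Yv$.

\emph{Step 1: the stimuli say little about $\zeta$.} Suppose first that $v$ is uniform, and write $I_0=I(\zeta;Y)$ for this case. Given $Y$, the vector $\zeta$ is distributed as $(YY^T)^{1/2}\xi$, where $\xi$ consists of $n$ coordinates of a uniform unit vector in $\R^m$. The density of $\xi$ is
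\[
\frac{\Gamma(m/2)}{\pi^{n/2}\Gamma((m-n)/2)}\,(1-\|\xi\|^2)^{(m-n-2)/2}\le\Big(\frac m{2\pi}\Big)^{n/2}e^{-(m-n-2)\|\xi\|^2/2},
\]
and $\E\|\xi\|^2=n/m$. The determinant of $YY^T$ is a product of independent $\chi^2$ variables with $m-n+1,\dots,m$ degrees of freedom. Since $\E\log\chi_k^2\ge\log(k-2)$, we have $\E\log\det YY^T\ge n\log(m-n-1)$. These bounds give a lower bound on the entropy of $\zeta$ given $Y$. Subtracting it from the entropy $\frac n2\log(2\pi e)$ of $\zeta$,
\[
I_0\le\frac n2\Big(\log\frac m{m-n-1}+\frac{n+2}m\Big).
\]

For a general hint, let $f_S$ be the density of $\zeta$ given $(S,Y)$, let $f_0$ be its counterpart for uniform $v$, and let $\phi$ be the standard Gaussian density. Then
\[
I(\zeta;Y\mid S)=\E\log\frac{f_S}{f_0}+\E\log\frac{f_0}{\phi}\le\kappa+I_0 .
\]
The first term is at most $\kappa$ by data processing. The second equals $I_0$, because $f_0/\phi$ is a function of $(\zeta,YY^T)$, whose law is the same for every $v$.

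Put $H=(S,\omega,r)$. The responses depend on the other variables only through $(S,\omega,\zeta)$. Given $S$, the restriction of $X$ to $E$ determines $\omega$ and is independent of $(Y,\zeta)$. Therefore
\[
I(\zeta;L\mid H)\le I(\zeta;X\mid H)\le I(\zeta,r;X\mid S,\omega)=I(\zeta;Y\mid S)\le\kappa+I_0 .
\]
Since $\frac12(\log\frac1{1-\eps}+\eps)<2\eps$, we conclude that $I(\zeta;L\mid H)+j\le2\eps n$ for large $p$.

\emph{Step 2: proof of (a).} Split $h_i=h_i'+h_i''$, where $h_i'=h_i1\{|h_i|\le A\}$ and $A=\eps^{-1/4}$. Given $H$ the coordinates are independent, so $h'-\bar h'$ is $A^2$-subgaussian. Apply (F1), with $Q$ the law that makes $\zeta$ and $L$ conditionally independent given $H$:
\[
\E\|\Pi_L(h'-\bar h')\|^2\le4A^2\cdot2\eps n=8\sqrt\eps\,n .
\]
Also $\E\|h''-\bar h''\|^2\le nc_0/A^2=c_0\sqrt\eps\,n$. Combining the two bounds proves (a).

\emph{Step 3: proof of (b).} Write $v=Y^+\zeta+v_0$, where $Y^+$ is the pseudoinverse and $v_0\in\ker Y$. Let $Q$ be the law in which $v$ is uniform given $S$, while $D$ and $F$ are generated by the same conditional laws as before. The true law has relative entropy $\kappa$ from $Q$. Under $Q$, and given $(S,D,\zeta,F)$, the vector $v_0$ is uniform on a sphere of radius at most one in $\ker Y$. By (F1),
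\[
\E\|\Pi_Fv_0\|^2\le4(\kappa+j)/(m-n)\to0 .
\]
The vector $Y^+\zeta$ is the projection of $v$ on an independent uniform $n$-dimensional subspace of $E^\perp$. So $\|Y^+\zeta\|^2\to\eps$ in probability, and $q\le\eps+o_P(1)$.

For the finer bound take $L=(Y^+)^TF$. Then
\[
\|\Pi_FY^+\zeta\|\le\|Y^+\|\,\|\Pi_L\zeta\|\le\|Y^+\|\,\big(\|\bar\zeta\|+\|\Pi_L(\zeta-\bar\zeta)\|\big).
\]
Here $\bar\zeta_i=\varphi_\tau(\omega_i,r_i)$. Given $S$, the average $\|\bar\zeta\|^2/n$ has mean $J(\tau)$ and variance at most $3/n$. By (F3) and part (a),
\[
\sqrt q\le\frac{\sqrt\eps}{1-\sqrt\eps}\big(\sqrt{J(\tau)}+R\big)+o_P(1),\qquad \E R^2\le22\sqrt\eps .
\]
Square this inequality and use $J\le1$. Since $q\le1$, the $o_P(1)$ term contributes $o(1)$ to the expectation in (b), and the claim follows.
\end{proof}

\subsection{Bounding the precision of one-pass estimators}

\paragraph{Proof of Theorem \ref{thm2}(a).}
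Fix $K$ with $\eps=1/(\rho K)\le1/4$, and split the data into $K$ consecutive blocks whose sizes differ by at most one. The state after a block is a $B$-bit function of that block and the preceding state. Start from the trivial hint and apply Lemma \ref{lem1} to each block in turn, with $j=\lfloor\sqrt B\rfloor+1$. Each hint is built from $u$, the past blocks and independent randomness, so the next block is fresh.

All the dimensions and defects are at most $Kj=o(p)$, and the last hint determines the output of the algorithm. Write $\tau_k$ for the value of $\tau$ after $k$ blocks. By (\ref{final}), the output and all its multiples have MSE at least $\E\tau_K-o(1)$ as estimators of $u$.

We have $\tau_0=1$ and $\tau_k=\tau_{k-1}(1-q_k)$, where $q_k$ obeys Lemma \ref{lem2}(b). With probability tending to one, all the $q_k$ are at most $2\eps$, and then all the $\tau_k$ lie in $[e^{-4/\rho},1]$. On this interval $J$ is uniformly continuous and has a positive minimum $J_{\min}$. Hence, on this event,
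\[
\Phi(\tau_k)-\Phi(\tau_{k-1})\le(1+\delta_\eps)\,\frac{q_k}{J(\tau_{k-1})},
\]
where $\delta_\eps$ is nonrandom and tends to zero with $\eps$. Summing over $k$,
\[
\Phi(\tau_K)\le(1+\delta_\eps)\Big(\frac1\rho+\frac1{J_{\min}}\sum_{k=1}^K\big(q_k-\eps J(\tau_{k-1})\big)_+\Big).
\]
The last sum has expectation at most $c\eps^{1/4}/\rho+o(1)$. By Markov's inequality, for any $\delta>0$ and $K$ large enough, $\limsup_p\Pr(\tau_K<\tau_*-\delta)\le\delta$. Thus $\liminf\E\tau_K\ge\tau_*-2\delta$. Since $\delta$ is arbitrary, $\liminf1/(1+\lambda)\ge\tau_*$. \qed

\subsection{Bounding the precision of summed estimators}

Here the number of blocks may be arbitrarily large. We therefore work with Fisher information, which adds over independent blocks. Put $\psi(z,r)=\sqrt s\,(r-G'(\theta_0+\sqrt s\,z))$. The score of a block with respect to $u$ is $y=X^T\psi$, where $\psi_i=\psi(z_i,r_i)$.

Let $M$ be a function of the block with finitely many values. Its score is $\E[y\mid u,M]$. To justify the differentiation, note that the model is an exponential family given $X$, and that the moment assumption provides an integrable bound in $X$ for bounded $u$.

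We have $\E[\psi\mid z]=0$. The density of $z$ given $r$ is log-concave with logarithmic derivative $\psi-z$. Its derivative integrates to zero, so
\begin{equation}\label{psibar}
\E[\psi\mid r]=\E[z\mid r]=\varphi_1(r).
\end{equation}

\begin{lemma}\label{lem3}
In a canonical GLM, let $u$ be uniform, let $n/p\to\eps\in(0,1/4]$, and let $B=o(p^2)$. There is a constant $c$, depending only on the model, such that for large $p$ every $B$-bit function $M$ of a block of size $n$ satisfies
\[
\E\big\|\E[y\mid u,M]\big\|^2\le np\,\big(J(1)+c\,\eps^{1/4}\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence of functions $M$. We have $y=(\sum_i\psi_iz_i)u+\|\psi\|\xi$, with $\xi$ standard Gaussian on $u^\perp$ and independent of $(z,r)$. Hence $\E(u^Ty)^2=O(n)$ and $\E\|y\|^4=O(p^4)$.

Let $j=\lfloor\sqrt B\rfloor+1$. Given the block $D$, draw independent posterior replicas $u^1,\dots,u^j$, and let $y^l$ be the score of $D$ at $u^l$. Write $U_l$ for the list of pairs $(u^i,y^i)$ with $i<l$. By the chain rule, $\sum_lI(u^l,y^l;M\mid U_l)\le B$. Fix an $l$ whose term is at most $B/j$, and carry out the construction with $u^l=u$.

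Let $F$ be the span of the vectors in $U_l$. It is conditionally independent of $u$ given $D$. Put $F'=F+\R u$, which has dimension at most $2j$, and set
\[
y_0=y-\Pi_{F'}y,\qquad H=(U_l,\;u,\;\Pi_{F'}y,\;\|y_0\|).
\]
By Jensen's inequality and orthogonality,
\begin{equation}\label{split}
\E\big\|\E[y\mid u,M]\big\|^2\le\E\|\Pi_{F'}y\|^2+\E\big\|\E[y_0\mid H,M]\big\|^2 .
\end{equation}

The joint law of $(U_l,u,y)$ is invariant under simultaneous orthogonal transformations. So, given $H$, the direction of $y_0$ is uniform in $(F')^\perp$. Moreover $I(y_0;M\mid H)\le I(u,y;M\mid U_l)\le B/j$. Write $\|\E[y_0\mid H,M]\|^2=\|y_0\|^2Z$, with $0\le Z\le1$ and $Z=0$ if $y_0=0$. By (F2), $\E Z\le2B/(j(p-2j))\to0$. By Cauchy--Schwarz, the second term of (\ref{split}) is $o(p^2)$.

For the first term, let $q=\|\Pi_Fu\|^2$ and $L=XF$. When $q<1$,
\[
\|\Pi_{F'}y\|^2=\|\Pi_Fy\|^2+\frac{\big(y^T(u-\Pi_Fu)\big)^2}{1-q}\le\frac{\big(\|\Pi_Fy\|+|u^Ty|\big)^2}{1-q}.
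\]
With $\bar\psi_i=\E[\psi_i\mid r_i]$, we also have
\[
\|\Pi_Fy\|\le\|X\|\,\|\Pi_L\psi\|\le\|X\|\,\big(\|\bar\psi\|+\|\Pi_L(\psi-\bar\psi)\|\big).
\]
By (\ref{psibar}), $\E\|\bar\psi\|^2=nJ(1)$. Lemma \ref{lem2}(a), with the trivial hint, gives $\E\|\Pi_L(\psi-\bar\psi)\|^2\le c\sqrt\eps\,n$. By Lemma \ref{lem2}(b) and (F3), the event that $q\le2\eps$ and $\|X\|\le(1+2\sqrt\eps)\sqrt p$ has probability tending to one. Its complement contributes $o(p^2)$, by the fourth-moment bound on $y$. Therefore
\[
\E\|\Pi_{F'}y\|^2\le np\,\frac{(1+2\sqrt\eps)^2}{1-2\eps}\Big(\sqrt{J(1)}+\sqrt c\,\eps^{1/4}\Big)^2+o(p^2),
\]
which proves the lemma after enlarging $c$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm1}(a).}
Let $n=\lfloor\eps p\rfloor$ and split the data into $\lceil N/n\rceil$ consecutive blocks, padding the last with unused samples. By associativity, $\hat\theta$ is a function of the list $\mathbf M$ of block sums, each of which has $B$ bits. Given $u$ these sums are independent, so their scores are independent and centered. By Lemma \ref{lem3}, the score $\mathbf y$ of $\mathbf M$ satisfies
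\[
\E\|\mathbf y\|^2\le(N+n)\,p\,\big(J(1)+c\eps^{1/4}\big).
\]

For a fixed vector $b$ and a continuously differentiable $f$, integration by parts on the unit sphere gives
\[
\int(\Pi_{u^\perp}b)^T\nabla f\,d\sigma=(p-1)\int(b^Tu)\,f\,d\sigma .
\]
Apply this with $f(u)=\Pr(\mathbf M=\mathbf m\mid u)$ and $b=\hat\theta(\mathbf m)$, and sum over $\mathbf m$. With $t=\E[u^T\hat\theta]$, Cauchy--Schwarz yields
\[
(p-1)^2t^2=\big(\E[(\Pi_{u^\perp}\hat\theta)^T\mathbf y]\big)^2\le\E\|\hat\theta-tu\|^2\;\E\|\mathbf y\|^2 .
\]
By (\ref{prec2}),
\[
\lambda\le\frac{(N+\eps p)\,p}{(p-1)^2}\,\big(J(1)+c\eps^{1/4}\big).
\]
Since $p/N$ is bounded, letting $p\to\infty$ and then $\eps\to0$ completes the proof. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Barnes, L.~P., Han, Y., and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research}, 21.

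Celentano, M., Montanari, A., and Wu, Y. (2020). The estimation error of general first order methods. \emph{Conference on Learning Theory}.

Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1.

Dicker, L. (2011). Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952.

Guo, D., Wu, Y., Shamai, S., and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Transactions on Information Theory}, 57:2371--2385.

Huggins, J., Adams, R.~P., and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{Advances in Neural Information Processing Systems}.

Kinouchi, O. and Caticha, N. (1992). Optimal generalization in perceptrons. \emph{Journal of Physics A}, 25:6243--6250.

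Mondelli, M., Thrampoulidis, C., and Venkataramanan, R. (2020). Optimal combination of linear and spectral estimators for generalized linear models. arXiv:2008.03326.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19:385--403.

OpenAI (2026). Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math.

Opper, M. (1996). On-line versus off-line learning from random examples: general results. \emph{Physical Review Letters}, 77:4671--4674.

Park, I.~M. and Pillow, J.~W. (2011). Bayesian spike-triggered covariance analysis. \emph{Advances in Neural Information Processing Systems}.

Ramirez, A.~D. and Paninski, L. (2013). Fast inference in generalized linear models via expected log-likelihoods. arXiv:1305.5712.

Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. \emph{ACM Symposium on Theory of Computing}.

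Widrow, B. and Hoff, M.~E. (1960). Adaptive switching circuits. \emph{IRE WESCON Convention Record}, 4:96--104.

Zoltowski, D. and Pillow, J.~W. (2018). Scaling the Poisson GLM to massive neural datasets through polynomial approximations. \emph{Advances in Neural Information Processing Systems}.

\endgroup
\end{document}
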